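# Timers Instead of Aggregation – Simulating Any s-Bit Duplicate-Tolerant Summary with O(s log n) Expected Feedback Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—A gateway that monitors $n$ nodes can avoid feedback implosion by having the network aggregate their messages, or by using timers to silence most senders. We show that timers can solve every task that duplicate-tolerant aggregation can solve. Take any randomized scheme that merges $s$-bit summaries and stays correct when summaries are reordered and duplicated. Assume shared randomness, reliable reports, a reliable gateway broadcast and unrestricted local computation. Then the same task can be solved without aggregation, with the same error probability, in $O(\log n)$ round trips. If $r$ nodes are affected, the whole network sends an expected $O(s\log(2+r/s))$ reports. No algebraic property of the merge operation is needed. For $r=n$ and $C\log n\le s\le n$, we prove that the bound is optimal up to a constant factor. If merging is commutative, associative and idempotent, then $1.45s$ reports suffice in every run, given enough rounds. The simulation also yields lower bounds on the size of duplicate-tolerant summaries.

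**Index Terms**—feedback implosion, in-network aggregation, mergeable summaries, message complexity

## I. INTRODUCTION

Sensor fields, grids and multicast groups are often managed by one gateway, which cannot afford a message from every node that an event affects. One remedy is aggregation: relays merge the messages they receive into short summaries. On lossy links a summary is sent along several paths, so the merging must tolerate duplicates [4], [5]. The other remedy is suppression: nodes wait for random timers, and most of them never transmit.

Cohen and Landau [1] argue for the second remedy, because aggregation complicates the relays and requires them to be trusted. Their NATO! scheme estimates the number of affected nodes from a few report (RPRT) messages. It thus replaces aggregation for one task, counting. This raises a general question. For which tasks can aggregation be replaced in this way, and how many RPRTs does it take?

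We answer this question for duplicate-tolerant aggregation. It can be replaced for *every* task, including approximate, relational and promise tasks. Under the communication assumptions of Section II, an $s$-bit scheme becomes a timer protocol that sends an expected $O(s\log(2+r/s))$ RPRTs when $r$ nodes are affected. The original scheme needs a transmission from every affected node. In the new protocol each node has one timer, reports at most once, and sends only its own reading. We also construct tasks for which no protocol does better by more than a constant factor.

The difficulty is that a general summary may depend on the merge order, on the number of copies, and on every single reading. It is also only required to work for routes that are fixed before its random seed. We construct a random routing, independent of the seed and of the readings, that hides each reading among many copies of summaries the gateway already knows. An entropy argument shows that only $O(s)$ nodes per round fail to be hidden, on average. Only these nodes report.

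Section II gives the model, its applications and earlier work. Section III describes the protocol and proves that it simulates the scheme exactly. Section IV proves matching upper and lower bounds on the number of RPRTs. Section V derives consequences for aggregation over lossy links, and Section VI lists open questions.

## II. APPLICATION SCENARIOS AND RELATED WORK

### A. Application scenarios

The nodes have identifiers in $[n]$, where $n\ge3$ is known. An *input* consists of a set $S\subseteq[n]$ of affected nodes and a reading $x_v$, from a finite set, for each $v\in S$. Nobody knows $r=|S|$ in advance. A *task* specifies the valid outputs for each input. Logarithms are to base 2 unless stated otherwise, and $y_+=\max(y,0)$.

An *RPRT protocol* runs in a system with the following properties.

**(R1)** The gateway and the nodes share random bits, for example through a START message.

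**(R2)** Time is divided into rounds of one round trip each. In a round, an affected node may send the RPRT $(v,x_v)$, which reaches the gateway unchanged. Unaffected nodes never transmit.

**(R3)** After each round the gateway reliably broadcasts the RPRTs it received. A node's decision to report depends only on its identifier, its reading, the shared bits and the earlier broadcasts.

**(R4)** The cost is the total number of RPRTs. Computation and shared randomness are not charged.

A *summary scheme* has a finite state set $Q$, a shared random seed $\omega$, and three operations:

- $\mathrm{init}(v,x_v)\in Q$ creates a summary;
- $\mathrm{merge}:Q\times Q\to Q$ combines two summaries;
- $\mathrm{out}(q)$ produces the answer.

Each operation may use $\omega$ and fresh private coins. We adjoin a symbol $\bot\notin Q$ for "no message". Merging $\bot$ with anything leaves it unchanged, and $\mathrm{out}(\bot)$ is the answer for $S=\emptyset$. The scheme has $s$ *bits* if $|Q|+1\le2^s$, where $s$ is an integer.

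A *circuit for* $S$ is a directed acyclic graph with one source for each $v\in S$ and a root that every source can reach. Each other vertex is a gate with two ordered inputs, which may come from the same vertex. Fan-out is unrestricted, which is how duplicates arise. Sources apply init, gates apply merge, and the gateway applies out to the root.

The scheme is *duplicate-tolerant with error* $\delta$ if, for every input and every fixed circuit for it with at most $n^6$ gates, the output is valid with probability at least $1-\delta$.

The first application is multi-path aggregation in sensor networks. The synopses of [4], [5] for counts, sums and samples are *order- and duplicate-insensitive* (ODI). By this we mean that, given the seed, init and merge are deterministic and merge is commutative, associative and idempotent.

The second is fault diagnosis in a grid. A summary may keep a spanning forest of the links reported to be working, breaking ties by arrival order. Its answer is always valid, but its state depends on the routing.

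The third is the choice of a representative receiver in multicast. Each relay may forward the winner of a pairwise comparison. A receiver that beats all others then reaches the gateway even if the comparison is not transitive, in which case merge is not associative.

### B. Related work for the mathematical scheme

Timer-based suppression has been designed task by task, for loss notification in [2] and for counting in [1]. Our timers have the exponentially growing density proposed in [2]. Aggregation on trees is treated in [3], [6], [7], and our schemes are those of [7] with randomness and duplication allowed. Chen et al. [12] show that fault tolerance makes the sum function much more expensive to aggregate.

The closest technical work is by E. Cohen et al. [8], who study adaptive attacks on cardinality sketches. They prove that, after a random base set is added, a union-composable or linear sketch is essentially determined by a small pool of the other keys. They use a leave-one-out count and, for linear sketches, a mask of random noise. For ODI schemes, their count together with repeated sampling in the style of Clarkson [9] already gives $O(s\log n)$ RPRTs. We use the same leave-one-out principle. The differences are as follows:

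- We assume no semilattice or linear structure, and a state need not be a function of the set it summarizes.
- Our mask is built from the scheme's own merge operation, with a wiring that does not depend on the seed.
- Our simulation is exact, and we prove a matching lower bound.

Li, Nguyen and Woodruff [10] show that streaming algorithms that tolerate arbitrary deletions can be replaced by linear sketches. Our theorem plays a similar role for mergeable summaries that tolerate duplicates. Knop et al. [11] relate deterministic two-party communication for total Boolean AND-functions to decision trees that pay for only one kind of answer. That cost measure is close to (R4).

## III. THE REPORTING ALGORITHM

Fix an $s$-bit scheme and an integer $\beta\ge2$. A *pool* is a set of pairs (identifier, state) with distinct identifiers, where a state may be $\bot$. Let $D=4n^2$. We use three random operations on a pool $P$.

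- $\mathrm{fold}(P)$ merges the states in increasing order of identifier. It returns $\bot$ if $P$ is empty.
- $\mathrm{mix}(P)$ draws independent uniform subsets $A_1,\dots,A_D$ of $P$. It computes $Y_t=\mathrm{fold}(A_t)$ for each $t$, and merges $Y_1,\dots,Y_D$ from left to right.
- $\mathrm{mix}(P;v,z)$ does the same, but first adds the pair $(v,z)$ to $A_T$, where $T$ is uniform in $[D]$.

The shared bits determine the seed $\omega$ and an independent uniform permutation of $[n]$. Cut the permutation into consecutive blocks $B_1,\dots,B_k$ of sizes $s\beta,s\beta^2,\dots$, the last possibly shorter. Then

$$k\le\max\{1,\lceil\log_\beta(n/s)\rceil\}.\tag{1}$$

The timers of the nodes in $B_i$ expire in round $i$. That round produces a pool $P_i=\{(v,Z_v):v\in B_i\}$, which everybody can compute.

Given $\omega$ and the earlier pools, we define a public *default law* $\mu^i$ and, for each affected node $v$ outside $B_1,\dots,B_{i-1}$, a *personal law* $\kappa_v^i$. Initially $\mu^1$ is the point mass at $\bot$, and $\kappa_v^1$ is the law of $\mathrm{init}(v,x_v)$. Then

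$$\mu^{i+1}=\text{law of }\mathrm{mix}(P_i),\qquad
\kappa_v^{i+1}=\text{law of }\mathrm{mix}(P_i;v,Z)\ \text{ with } Z\sim\kappa_v^i.\tag{2}$$

For an unaffected node we put $\kappa_v^i=\mu^i$. In round $i$, fresh shared bits give each $v\in B_i$ a default state $W_v\sim\mu^i$ and a uniform number $U_v\in(0,1)$, all independently.

**Algorithm 1:** Executed by an affected node $v\in B_i$.

- Use the broadcasts of rounds $1,\dots,i-1$ to compute $\mu^i$ and $\kappa_v^i$.
- In round $i$, send an RPRT if $U_v\,\mu^i(W_v)>\kappa_v^i(W_v)$. Otherwise never transmit.

**Algorithm 2:** Executed by the gateway.

- In round $i$, set $Z_v=W_v$ for each silent $v\in B_i$.
- For each reporting $v$, use fresh shared bits to draw $Z_v$ from the law proportional to $(\kappa_v^i-\mu^i)_+$.
- Broadcast the RPRTs of the round.
- After round $k$, return $\mathrm{out}(\mathrm{fold}(P_1\cup\dots\cup P_k))$.

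The gateway need not know whether a silent node is affected. The two algorithms form the standard maximal coupling of $\mu^i$ and $\kappa^i_v$. Indeed, given the past,

$$\Pr(Z_v=z)=\min\{\mu^i(z),\kappa_v^i(z)\}+(\kappa_v^i(z)-\mu^i(z))_+=\kappa_v^i(z),\tag{3}$$

and $v$ reports with probability $\mathrm{TV}(\kappa_v^i,\mu^i)$, the total variation distance between the two laws.

**Theorem 1:** For each $S$ there is a random circuit for $S$ with at most $n^6$ gates, independent of the readings, the seed and the private coins, such that the output of Algorithm 2 has the same law as the output of the scheme on that circuit. In particular, if the scheme is duplicate-tolerant with error $\delta$, then Algorithm 2 errs with probability at most $\delta$ on every input.

*Proof:* Consider the following *reference experiment*. Draw $\omega$ and the permutation. Put $Z_v^1=\mathrm{init}(v,x_v)$ for $v\in S$, and $Z_v^1=\bot$ otherwise. At stage $i$, let $P_i=\{(v,Z_v^i):v\in B_i\}$. For every $v$ in a later block, use fresh randomness to set

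$$Z_v^{i+1}=\begin{cases}\mathrm{mix}(P_i;v,Z_v^i),&v\in S,\\ \mathrm{mix}(P_i),&v\notin S.\end{cases}$$

Finally, return $\mathrm{out}(\mathrm{fold}(P_1\cup\dots\cup P_k))$.

The randomness used for a node outside $B_1,\dots,B_{i-1}$ does not influence $P_1,\dots,P_{i-1}$. Hence:

> $(*)$ Given $\omega$, the permutation and $P_1,\dots,P_{i-1}$, the states $Z_v^i$ of the nodes outside $B_1,\dots,B_{i-1}$ are independent, with laws $\kappa_v^i$.

By Eq. 3, the pool $P_i$ has the same conditional law in the protocol. By induction on $i$, the seed, the permutation and the pools have the same joint law in both processes. The outputs therefore have the same law.

Now fix the permutation and all the subsets and indices $T$ drawn by the mix operations. Each subset is chosen as a set of identifiers, so these choices are independent of the readings, the seed and the private coins. What remains is a fixed graph of merges.

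A wire in this graph carries $\bot$ exactly when no affected node precedes it. Delete these wires, bypass the gates left with one input, and discard the gates that do not reach the root. Each $v\in S\cap B_i$ reaches the root through $Z_v^1,\dots,Z_v^i$, so the result is a circuit for $S$.

A mix uses at most $Dn$ gates, and there are at most $n\log n$ mixes by Eq. 1. The total is at most $4n^4\log n+n\le n^6$. ∎

**Implementation Notes:**

1) A reporting node can draw $Z_v$ itself and send $(v,Z_v)$. An RPRT then has $s+\lceil\log n\rceil$ bits, however long the reading is.

2) Given the transition probabilities of init and merge, dynamic programming computes the laws in Eq. 2 with $\mathrm{poly}(n,2^s)$ arithmetic operations. We make no claim of efficiency for large $s$.

3) Some schemes make several sweeps, each using the readings and the root states broadcast after earlier sweeps. If such a scheme is correct for every fixed sequence of circuits, we simulate one sweep at a time, treating the earlier root states as part of the seed. The costs add up, and the error does not grow.

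## IV. TIGHT BOUNDS ON THE NUMBER OF RPRTs

We begin with the upper bound. Fix $\omega$ and a pool $R=\{(v,z_v)\}$ with at most $n$ members. Let $A$ be a uniform subset of $R$, and let $Y=\mathrm{fold}(A)$. Let $p_v$ and $q_v$ be the laws of $Y$ given $v\in A$ and given $v\notin A$, respectively. Define

$$E_v=\{y:p_v(y)>9q_v(y)\},\qquad \eta_v=p_v(E_v).$$

Thus $\eta_v$ is the probability that the summary gives strong evidence of $v$ when $v$ is present.

**Proposition 1:** $\sum_{v\in R}\eta_v\le4s$.

*Proof:* Let $\xi_v$ indicate that $v\in A$. The event $Y\in E_v$ has probability at least $\eta_v/2$, and on this event $\Pr(\xi_v=1\mid Y)>0.9$. The binary entropy of $0.9$ is less than $1/2$. So the mutual information satisfies

$$I(\xi_v;Y)=1-H(\xi_v\mid Y)\ge\eta_v/4.$$

The $\xi_v$ are independent, and therefore $\sum_v I(\xi_v;Y)\le I(A;Y)\le H(Y)\le s$. ∎

The next step is a standard second-moment estimate. It shows that mixing erases all weaker evidence. Write $R-v$ for the pool $R$ without the pair $(v,z_v)$.

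**Proposition 2:** The laws of $\mathrm{mix}(R-v;v,z_v)$ and $\mathrm{mix}(R-v)$ are at total variation distance at most $\eta_v+1/n$.

*Proof:* Both operations process $(Y_1,\dots,Y_D)$ in the same way, so it suffices to compare the laws of this tuple. Drop the subscript $v$. The two laws are

$$\nu=\frac1D\sum_{t=1}^D q^{\otimes(t-1)}\otimes p\otimes q^{\otimes(D-t)}\qquad\text{and}\qquad q^{\otimes D}.$$

Let $f=p/q$ at the points outside $E$ where $q>0$, and $f=0$ elsewhere. Then $p\ge fq$ and $0\le f\le9$. Also $\mathbb E_qf=1-\eta$, so $\mathbb E_qf^2\le9$.

With $\bar f=\frac1D\sum_tf(y_t)$, we have $\nu\ge\bar f\,q^{\otimes D}$ pointwise. Taking expectations under $q^{\otimes D}$,

$$\mathrm{TV}(\nu,q^{\otimes D})\le\mathbb E(1-\bar f)_+\le\eta+\tfrac12\,\mathbb E\,|\bar f-\mathbb E\bar f|\le\eta+\frac{3}{2\sqrt D}\le\eta+\frac1n.\qquad∎$$

**Proposition 3:** Each round after the first has at most $5\beta s$ RPRTs in expectation.

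*Proof:* Fix a position of the permutation in block $i+1$, and let $V$ be the node in that position. Its probability of reporting is $\mathbb E\,\mathrm{TV}(\kappa_V^{i+1},\mu^{i+1})$. We may evaluate this expectation in the reference experiment.

Put $R=P_i\cup\{(V,Z_V^i)\}$. By $(*)$, the state $Z_V^i$ has law $\kappa_V^i$ given $\omega$, the permutation and $P_1,\dots,P_i$. Eq. 2, convexity of total variation and Proposition 2 give

$$\mathbb E\,\mathrm{TV}(\kappa_V^{i+1},\mu^{i+1})\le\mathbb E\,\eta_V+1/n,\tag{4}$$

where $\eta_V$ is computed in the pool $R$. The case of an unaffected $V$ is included, since its distance is zero.

Condition on $\omega$, on $P_1,\dots,P_{i-1}$, and on the set of identifiers in $R$. Then $V$ is uniform among these identifiers. By $(*)$, the joint law of their states does not depend on which of them is $V$. So $V$ remains uniform when we also condition on the states.

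Proposition 1 now bounds Eq. 4 by $(4s+1)/(|B_i|+1)$. Block $i+1$ has at most $\beta|B_i|$ positions, and the claim follows. ∎

**Theorem 2:** Suppose that a task has an $s$-bit duplicate-tolerant scheme with error $\delta$. For each integer $\beta\ge2$, it has an RPRT protocol with error at most $\delta$ and at most $\max\{1,\lceil\log_\beta(n/s)\rceil\}$ rounds. On every input with $r\ge1$ affected nodes, the expected number of RPRTs is at most

$$\beta s\left(2+5\,\lceil\log_\beta(r/s)\rceil_+\right).\tag{5}$$

For $\beta=2$ this is $O(s\log(2+r/s))$.

*Proof:* The error and the number of rounds follow from Theorem 1 and Eq. 1.

Block $i$ contains at most $s\beta^ir/n$ affected nodes in expectation. The rounds with $\beta^{i-1}\le n/r$, which include the first, therefore cost at most $2\beta s$ together.

Every other round satisfies $n/r<\beta^{i-1}<n/s$. There are at most $\lceil\log_\beta(r/s)\rceil_+$ such rounds, and Proposition 3 applies to each. ∎

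The parameter $\beta$ accommodates a deadline. For $s\le n$, a limit of $k$ round trips can be met with an expected $O(ks(n/s)^{1/k})$ RPRTs.

We turn to the lower bound. The construction uses the occupancy pattern of Flajolet and Martin [13], which has logarithmically many occupied cells per column but only constant entropy per column (see [14]). We attach a hidden bit to each cell and ask for the parity of these bits. Many independent instances, as in Newman's argument [15], turn this into a worst-case task.

Let $n$ be large, let $b$ be an integer with $10\ln n\le b\le n/2^{24}$, and let $G=n^8$. In each instance $h\in[G]$, assign each node independently to a *cell* $(j,\ell)$. The column $j$ is uniform in $[b]$, and independently the level $\ell\ge1$ has probability $2^{-\ell}$.

For a nonempty set $A$ of nodes and a given instance, the *pattern* of $A$ is the set of cells it occupies. Let $m_j$ be the highest occupied level of column $j$, or $0$ if there is none. Let $c_j$ be the length of the column's *prefix*, that is, the largest $c\ge0$ such that levels $1,\dots,c$ are all occupied. Consider the conditions

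$$\sum_j(m_j-t)_+\le8b,\qquad\sum_j(t-c_j)_+\le12b.\tag{6}$$

Call $A$ *typical* if they hold for $t=\lceil\log(|A|/b)\rceil_+$. Call a pattern *short* if they hold for some integer $t\in[0,\log n]$. A typical set has a short pattern.

**Proposition 4:** In each instance, a fixed nonempty set $A$ is typical with probability at least $1-2e^{-b}$.

*Proof:* The first sum in Eq. 6 is at most $\sum_{v\in A}(\ell_v-t)_+$, where $\ell_v$ is the level of $v$. We have $\mathbb E\,(3/2)^{(\ell_v-t)_+}=1+2^{1-t}$ and $|A|\le b2^t$. By Markov's inequality, the first condition fails with probability at most $e^{2b}(3/2)^{-8b}\le e^{-b}$.

The second condition is trivial for $t=0$, so assume that $|A|>b2^{t-1}$. If $(t-c_j)_+=d_j\ge1$, then cell $(j,t-d_j+1)$ is empty. A given vector $(d_j)$ therefore occurs with probability at most

$$\exp\Big(-\sum_{j:\,d_j\ge1}2^{d_j-2}\Big)\le\exp\Big(-\tfrac12\sum_jd_j\Big).$$

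Summing over the vectors with $\sum_jd_j>12b$ gives at most $e^{-3b}(1-e^{-1/4})^{-b}\le e^{-b}$. ∎

Call an instance *bad* for a circuit if the sources that reach some vertex form an atypical set. For a circuit with at most $n^6$ gates, this has probability at most $4n^6e^{-b}\le1/20$. By Hoeffding's inequality, more than $G/10$ instances are bad with probability at most $e^{-G/200}$. For large $n$ there are at most $e^{n^7}$ such circuits. Moreover, $[n]$ is atypical in some instance with probability at most $2Ge^{-b}\le2/n^2$.

We can therefore fix the assignments, and make them public, so that

- at most $G/10$ instances are bad for any circuit with at most $n^6$ gates;
- the set $[n]$ is typical in every instance.

Put $t_0=\lceil\log(n/b)\rceil\ge24$. Since $\sum_jc_j\ge bt_0-12b\ge bt_0/2$, the set $[n]$ occupies at least $K=\lceil bt_0/2\rceil$ cells in every instance.

The *cell parity task* is defined as follows. All nodes are affected. Every occupied cell of every instance has a bit, and the reading of a node lists the bits of its $G$ cells. A valid output names any instance and gives the parity of all the bits of that instance. On inputs not of this form, every output is valid.

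**Proposition 5:** The cell parity task has a $56b$-bit duplicate-tolerant scheme with error $1/10$.

*Proof:* The seed selects a uniform instance. The summary of a set consists of its pattern, the parity of the prefix of each column, and the individual bits of the occupied cells above the prefixes.

The summaries of two sets determine the summary of their union, even if the sets overlap. In each column, take the parity of the longer prefix. Every occupied cell above that prefix has its bit stored in one of the two summaries, so the prefix can be extended as needed.

A summary whose pattern is not short is replaced by the state FAIL, which persists under merging. The output is valid unless the selected instance is bad for the circuit.

It remains to count the states. Given $t$, the two vectors summed in Eq. 6 have at most $2^{9b}$ and $2^{13b}$ possible values. They determine the pattern outside the windows $\min(c_j,t)<\ell\le\max(m_j,t)$, which contain at most $20b$ cells in total. Three symbols per window cell record its occupancy and any stored bit. Including the $b$ prefix parities, FAIL and $\bot$, there are at most

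$$(1+\log n)\,2^{23b}\,3^{20b}+2\le2^{56b}$$

states. ∎

**Theorem 3:** There is a constant $c>0$ such that the following holds for all large $n$ and all integers $s$ with $600\ln n\le s\le n$. Some task has an $s$-bit duplicate-tolerant scheme with error $1/10$, yet every RPRT protocol for it with error at most $1/3$ sends at least $c\,s\log(2+n/s)$ RPRTs in expectation on some input with $r=n$. This holds for any number of rounds.

*Proof:* Take the cell parity task with $b=\min\{\lfloor s/56\rfloor,\lfloor n/2^{24}\rfloor\}$. Proposition 5 gives the scheme. We have $K=\Omega(s\log(2+n/s))$ and $K\ge120\ln n$.

Choose all the cell bits independently and uniformly, and let $M$ be the expected number of RPRTs. Fix an instance $h$, the shared randomness, and the bits of all other instances. Each reading now depends on one unknown bit.

Replay the protocol round by round, and node by node within a round. If a node's bit has been revealed, its action is known. If the node would be silent for both values of its bit, reveal nothing. Otherwise, designate a value that makes it report, and then reveal the bit.

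Each revealed bit is a fresh fair coin, and each one that takes its designated value costs an RPRT. By Hoeffding's inequality, the probability of at least $K$ revelations with at most $K/4$ RPRTs is at most $e^{-K/8}$.

The revealed bits determine the output. If fewer than $K$ bits are revealed, the parity of instance $h$ is still uniform. Therefore

$$\Pr(\text{output is valid and names }h,\ \text{at most }K/4\text{ RPRTs})\le\tfrac12\Pr(\text{output names }h)+e^{-K/8}.$$

Summing over $h$ and applying Markov's inequality gives

$$\tfrac23\le 4M/K+\tfrac12+n^{-7}.$$

Hence $M\ge K/25$ for large $n$. ∎

The same replay argument shows that Theorem 2 needs duplicate tolerance. The parity of $n$ independent bits has a constant-size summary on a tree, but it requires $\Omega(n)$ RPRTs.

NATO! lets the gateway set a hard limit on the number of RPRTs. For ODI schemes we can provide such a limit and also remove the logarithmic factor, at the price of many rounds. We use Gilmer's theorem [16] with the constant proved in [17]: *in every finite union-closed family that contains a nonempty set, some element belongs to at least a fraction $(3-\sqrt5)/2$ of the sets.*

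**Theorem 4:** The root state of an $s$-bit ODI scheme can be computed exactly by an RPRT protocol that uses at most $n2^s$ rounds and sends at most $1.45s$ RPRTs in every run.

*Proof:* Fix the seed. Write $\vee$ for merge, and write $y\le z$ if $y\vee z=z$. The gateway keeps the join $a$ of the reported states and a candidate set $C$. Initially $a=\bot$ and $C=Q$. Throughout, the state of each affected node either lies in $C$ or is at most $a$. Let

$$L=\Big\{a\vee\bigvee T:\ T\subseteq C\Big\}.$$

If $|L|=1$, then $a$ is the root state.

Otherwise, consider the sets $F_z=\{y\in C:y\not\le z\}$ for $z\in L$. They are distinct, because $z=a\vee\bigvee(C\setminus F_z)$. They are also closed under union. Indeed, $F_z\cup F_{z'}=F_w$, where $w$ is the join of $a$ and all the candidates that lie below both $z$ and $z'$.

By the quoted theorem, some $y\in C$ lies below at most $|L|/\varphi$ members of $L$, where $\varphi=(1+\sqrt5)/2$. The gateway calls for state $y$, giving each node its own round and stopping at the first RPRT. If an RPRT arrives, it replaces $a$ by $a\vee y$. In either case it removes $y$ from $C$.

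The set $L$ never grows, and each RPRT shrinks it by a factor of at least $\varphi$. There are thus at most $s/\log\varphi\le1.45s$ RPRTs. ∎

## V. THE EFFECT OF LINK LOSS ON AGGREGATION

So far all relays have applied the same merge operation. We now let each relay have its own program and know who sent it each message. We require only that the computation survive arbitrary link losses in one fixed, dense network.

The network has $n^6$ layers of $n^{14}$ relays each. A relay has incoming links from all the nodes and from all the relays in lower layers. The gateway has incoming links from everyone. Each affected node sends one $s$-bit message. Layer by layer, each relay then sends one $s$-bit message, computed from the messages it received and the names of their senders. All programs may use shared and private randomness. A set of failed links is *admissible* if every affected node still has a directed path to the gateway.

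**Theorem 5:** Suppose that these programs solve a task with error at most $\delta$ for every input and every fixed admissible set of failed links. Then the task has an RPRT protocol with error at most $\delta+n^{-2}$, with $O(\log n)$ rounds, and with an expected $O((s+\log n)\log(2+r/s))$ RPRTs.

*Proof:* Define a scheme whose states are pairs (sender, message). It has $s+O(\log n)$ bits. The operations init and out run the programs of the node and of the gateway. The nodes count as layer 0.

To merge two states, privately choose a uniform relay in the layer just above the higher of the two senders. Run its program on the two messages, or on one message if the senders coincide. Return its name and its message.

A circuit with at most $n^6$ gates never needs more than $n^6$ layers. Its gates choose distinct relays with probability at least $1-n^{-2}$, and these choices are independent of the seed and of the programs' coins. Given distinct choices, the circuit is an execution of the network in which exactly the circuit's links, and the link from its root to the gateway, are working. This failure set is admissible. The scheme is therefore duplicate-tolerant with error $\delta+n^{-2}$, and Theorem 2 applies. ∎

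The simulation also turns lower bounds on RPRTs into lower bounds on summary size. We give one general example. It uses the following result of Even et al. [18]: *there are constants $C_1,c_1>0$ such that, for any $d$-wise independent events, the probability that all of them occur differs from the product of their probabilities by at most $C_12^{-c_1d}$.*

**Theorem 6:** Let all $n$ nodes be affected. Let $\mathcal D$ be a $d$-wise independent law of the readings, and let $\mathcal U$ be the product law with the same marginals. Suppose that an $s$-bit scheme satisfies

$$\Pr_{\mathcal D}(\text{output }1)-\Pr_{\mathcal U}(\text{output }1)\ge1/3$$

on every circuit for $[n]$ with at most $n^6$ gates. Then $d=O(s\log^2(2+n/s))$.

*Proof:* The circuit in Theorem 1 is independent of the readings, so Algorithm 2 also has advantage at least $1/3$. Let $m$ be 12 times the bound in Eq. 5, with $\beta=2$ and $r=n$. More than $m$ RPRTs are sent with probability at most $1/12$. We have $d<n$, since $\mathcal D\ne\mathcal U$, and we may assume that $m<d$.

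Fix the shared randomness, a set $T$ of at most $m$ nodes, and their readings $a$. These determine the whole run if no other node reports. So the event that $x_T=a$ and exactly the nodes of $T$ report is either empty or of the form

$$\{x_T=a\}\cap\bigcap_{v\notin T}\{x_v\in X_v\},$$

where $X_v$ is the set of readings that keep $v$ silent in that run. The output is constant on this event.

The event $x_T=a$ has the same probability under both laws. Given this event, the other readings are $(d-m)$-wise independent under $\mathcal D$, with unchanged marginals. Applying the quoted result and summing over $a$ and $T$ gives

$$\tfrac13\le\tfrac1{12}+C_1(en/m)^m\,2^{-c_1(d-m)}.$$

Thus $d=O(m\log(en/m))$. The claim follows because $s\le m=O(s\log(2+n/s))$. ∎

For example, let the readings lie in a prime field of size between $2n$ and $4n$. Suppose that the gateway must check whether $x_v=f(v)$ for some polynomial $f$ of degree less than $d$, where $d<n$. On a tree $O(\log n)$ bits suffice, because the relays can add up a random linear check.

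The values of a random such polynomial are $d$-wise independent, while uniform readings satisfy the condition with probability at most $1/6$. By Theorem 6, every duplicate-tolerant scheme with error $1/4$ needs $\Omega(d/\log^2n)$ bits. For $d=\lfloor n/2\rfloor$ it needs $\Omega(n)$ bits.

## VI. CONCLUSIONS AND FUTURE WORK

NATO! showed that counting does not require aggregation. Under (R1)–(R4), the same is true of every task that has a small duplicate-tolerant summary. An $s$-bit summary can be replaced by an expected $O(s\log(2+r/s))$ unaggregated reports with no increase in error, and some tasks need that many. For ODI summaries, $1.45s$ reports suffice in every run.

Three questions remain open. The first is which schemes admit a simulation that runs in time polynomial in $s$ and $n$. The second is whether ODI schemes can be simulated with $O(s)$ expected RPRTs in few rounds. The third is how much of Theorem 5 survives in sparse networks, or when links fail at random.
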